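\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\OT}{\textnormal{OT}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\VCal}{\mathcal{V}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\bf\LARGE Optimal Transport between Convex Bodies\\[.2cm] at Nearly the Monte Carlo Rate}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kernel-based optimal transport (OT) aims to compare smooth densities on convex supports with sample and time exponents that do not grow with the dimension. Its guarantees need potentials that are smooth up to the boundary, which convexity of the supports does not provide. We reach this aim on arbitrary convex bodies by a different method. Fix $d\geq2$ and $\delta>0$. Consider two densities, bounded above and below and with two bounded derivatives, on convex bodies in $\br^d$ with given inner and outer radii. From evaluations of the densities, our randomized algorithm computes the quadratic OT cost, or the Brenier map at any given point, to accuracy $\eps$ in time $O(\eps^{-2-\delta})$. For uniform distributions it needs only membership queries. With membership queries and $n$ samples from densities having more than $2d+2$ bounded derivatives, it estimates the cost with error $O(n^{-1/2})$ in time $O(n^{1+\delta})$. In contrast, for $d\geq5$, every estimator that uses $n$ samples and $n$ uniform or prescribed filling points has worst-case error $\Omega(n^{-10/(d+3)})$, even for uniform distributions. The hidden constants depend on $d$, $\delta$ and the stated bounds.
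\end{abstract}

\section{Introduction}\label{sec:intro}
Optimal transport (OT) compares two probability measures through the cheapest way of moving one onto the other~\citep{San15}. Its use in statistics and machine learning raises a basic question. When can the OT cost be found to accuracy $\eps$ with an amount of data and time whose exponent in $1/\eps$ does not depend on the dimension $d$?

\paragraph{Curse of Dimensionality.} Solving a linear program on $n$ samples gives an error of order $n^{-2/d}$ for $d\geq5$~\citep{Chi20}. Smooth densities allow much better statistical rates~\citep{NB22,HR21,Man24}, but one must then solve a continuous OT problem. The known guarantees for discretizing that problem have exponents that grow with $d$. For instance, \citet{JP26} obtain the time bound $\eps^{-\max\{2,(d+1+o(1))/(1+\alpha)\}}$ for positive $\alpha$-H\"older densities on a cube, $0<\alpha<1$.

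\paragraph{Leveraging Smoothness.} \citet{Vac21} represent the dual constraint as a kernel sum of squares. For smoothness of order $m$, they obtain $\tilde O(\eps^{-2})$ samples and $\tilde O(\eps^{-\max\{4,7d/(m-d)\}})$ time. \citet{LCJ23} accelerate this estimator with a semismooth Newton method. Both papers state their setting as smooth positive densities on bounded convex supports.

\paragraph{The Role of the Boundary.} The proofs of these guarantees use more: the Kantorovich potentials must be highly smooth up to the boundary. This holds for smooth, uniformly convex supports. It fails for the uniform distributions on a cube and a ball (Remark~\ref{rem:cube}). Near an edge, the problem remains nonlinear at every scale, and no smoothness of the densities changes this. To our knowledge, no algorithm with a dimension-free exponent was known for general convex supports, even for uniform distributions.

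\paragraph{Contributions.} We work in a fixed dimension $d\geq2$ with the quadratic cost. The supports are arbitrary convex bodies, and the densities are bounded above and below (Assumption~\ref{ass:main}).
\begin{enumerate}
\item For densities with two bounded derivatives that can be evaluated pointwise, we compute the OT cost, or the Brenier map at a given point, in time $O(\eps^{-2-\delta})$ for every $\delta>0$ (Theorem~\ref{thm:main}). The bound depends on the bodies only through their inner and outer radii. No exponent below $2$ is valid in all dimensions (Remark~\ref{rem:opt}).
\item For smoothness $m>2d+2$, as in~\citet{LCJ23}, $n$ samples and membership oracles for the supports give error $O(n^{-1/2})$ in time $O(n^{1+\delta})$ (Theorem~\ref{thm:stat}).
\item For $d\geq5$, any estimator that sees the supports only through $n$ samples and $n$ uniform or prescribed filling points has worst-case error $\Omega(n^{-10/(d+3)})$ (Theorem~\ref{thm:lower}). For $d\geq18$, such an estimator cannot achieve the rate $n^{-1/2}$ uniformly over convex bodies, whatever its kernel or solver.
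\end{enumerate}
Our algorithm never forms the whole transport map. It zooms in on a point by solving small discrete OT problems. The marginals of each problem are fixed by a few scalar quantities, which we estimate with a Newton-type correction.

\paragraph{Organization.} Section~\ref{sec:related} reviews the ideas we build on, and Section~\ref{sec:prelim} gives the setting. Section~\ref{sec:alg} presents the algorithm and its guarantee. Section~\ref{sec:stat} treats estimation from samples, and Section~\ref{sec:conclu} concludes. The proofs are in the appendices.

\section{Further Related Works}\label{sec:related}
Smoothness of the potentials on smooth, uniformly convex domains is due to~\citet{Caf96} and~\citet{Urb97}. For general convex domains, \citet{SY20} proved global $W^{2,q}$ estimates for uniform densities in the plane, and \citet{CT25} proved them in every dimension. The latter result is our main analytic input; \citet{JP26} use its H\"older form to analyze grid discretization. We also use the curvature formula for the Hessian metric~\citep{Kol14,KK17}, and Moser's iteration for nonuniformly elliptic equations~\citep{Tru71}.

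Coarse-to-fine OT solvers go back at least to~\citet{Mer11} and~\citet{Sch16}; they compute the entire solution on the finest grid. Our recursion is closer to multilevel Monte Carlo~\citep{Gil08}, to the multilevel Picard method for semilinear equations~\citep{Hut20}, and to the randomized algorithms of~\citet{Hei06} for linear elliptic equations. Our Newton step is a form of adjoint error correction~\citep{GS02}, known in statistics as Neyman orthogonalization~\citep{Che18}. Gaining accuracy by matching local averages is familiar from numerical homogenization~\citep{MP14}. Our stability argument for optimal plans follows~\citet{LN21} and~\citet{Man24}, and the passage from $L^2$ to $L^\infty$ by monotonicity follows~\citet{GO20}.

\section{Background: OT on Convex Supports}\label{sec:prelim}
Let $\mu$ and $\nu$ be probability measures with densities $f$ on $X$ and $g$ on $Y$. We want to compute
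\begin{equation*}
\OT(\mu,\nu):=\tfrac12W_2^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2\,d\pi(x,y).
\end{equation*}
\begin{assumption}\label{ass:main}
Let $d,m\geq2$ be integers and let $M\geq1$. (i) The sets $X,Y\subseteq B(0,M)\subset\br^d$ are open and convex, and each contains a ball of radius $1/M$. (ii) On these sets, $f$ and $g$ take values in $[1/M,M]$, and their derivatives up to order $m$ are bounded by $M$.
\end{assumption}
We write $T=\nabla\varphi:X\to Y$ for the Brenier map and $S=\nabla\psi:Y\to X$ for its inverse, where $\varphi$ and $\psi$ are conjugate convex functions.
\begin{proposition}[{\citealp[Theorems~1.1, 5.1 and~5.2]{CT25}}]\label{prop:CT}
Under Assumption~\ref{ass:main}, for every $q<\infty$ we have $\|D^2\varphi\|_{L^q(X)}+\|D^2\psi\|_{L^q(Y)}\leq C(d,M,q)$. In particular, for every $\beta<1$, the maps $T$ and $S$ are $\beta$-H\"older with a constant $C(d,M,\beta)$.
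\end{proposition}
\begin{remark}\label{rem:cube}
It is known that higher regularity can fail~\citep{CT25}. For a simple example, let $X$ be a cube and $Y$ a ball. If $\varphi$ and $\psi$ were both $C^2$ up to the boundary, then $DT$ at a vertex would be an invertible linear map from an orthant onto a half-space, which is impossible. Hence the conclusion $\varphi,\psi\in H^{m+1}$, drawn from convexity in~\citet[Corollary~7]{Vac21} and~\citet[Section~3]{LCJ23}, has to be made a hypothesis. Under that hypothesis, this objection does not affect their results.
\end{remark}
An \emph{evaluation oracle} for $\mu$ returns $c_Xf(x)$ for $x\in X$ and $0$ otherwise, where $c_X\in[1/M,M]$ may be unknown. For a uniform distribution, a membership oracle is an evaluation oracle. The parameters $d$ and $M$ are known. We charge unit time for an oracle query, a uniform random number, and each real operation (arithmetic, comparison, floor, $\exp$, $\log$).

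\section{Method and Analysis}\label{sec:alg}
We first describe a multiscale representation of $S$. We then show how to refine it by one level, using a local OT problem and a Newton-type correction. In Sections~\ref{sub:model}--\ref{sub:newton} we assume that the instance is \emph{smooth}: $X$ and $Y$ are uniformly convex, and the boundaries and densities are $C^\infty$. Then $\varphi$ and $\psi$ are $C^\infty$ up to the boundary~\citep{Caf96,Urb97}. No constant will depend on this extra smoothness, and we remove it in the proof of Theorem~\ref{thm:main}.

\subsection{A multiscale model for the transport map}\label{sub:model}
All parameters are powers of $\Lambda=\eps^{-\eta}$:
\begin{equation*}
K=\Lambda^{10},\quad J=\Lambda^{c_1},\quad s=\Lambda^{-c_2},\quad h=\Lambda^{-c_3},\quad\kappa=\Lambda^{-c_4}.
\end{equation*}
The exponents $c_1,\ldots,c_4$ depend only on $d$, and each is large in terms of the preceding ones. We then choose $\eta=\eta(d,\delta)>0$ so small that every fixed power of $\kappa$ used below is at least $\eps^{\min\{\delta,1\}}$. Finally, we may assume that $\eps$ is small in terms of $d$, $M$ and $\delta$.

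We write $a\lesssim b$ if $a\leq\Lambda^{c}b$ for an exponent $c$ that depends only on $d$ and \emph{not} on $c_1,\ldots,c_4$. This notation absorbs constants, powers of $\log(1/\eps)$ and fixed powers of $K$. Exponents written $O(1)$ obey the same convention. Constants $C$ may depend on $d$, $M$ and $\delta$.

Level $k$ has radius $R_k=2MK^{-k}$ and mesh $\Delta_k=\kappa^3R_k$. The last level $\bar k$ is the first with $R_{\bar k}\leq\eps/\Lambda$, so $\bar k\leq C$. Let $X_k=X\cap\Delta_k\bz^d$ and $Y_k=Y\cap\Delta_k\bz^d$. We write $[x]_k$ and $[y]_k$ for the nearest points in these sets. They lie within distance $C\Delta_k$ and are found with $C$ queries. The \emph{centers} of level $k$ are the points of $Y\cap(R_k/\Lambda)\bz^d$. The center $p_k(y)$ nearest to $y\in Y$ lies within $R_k/2$ of it.

\begin{definition}\label{def:good}
A patch of level $k$ with center $p$ is a probability measure on $X_k\times Y_k$. Let $S_{k,p}(y)$ and $T_{k,p}(x)$ be its conditional means. The patch is good if these are defined for all $y\in Y_k\cap B(p,3R_k)$ and all $x\in X_k$ with $T(x)\in B(p,3R_k)$, and if the errors $e=|S_{k,p}(y)-S(y)|$ and $e=|T_{k,p}(x)-T(x)|$ at these points satisfy
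\begin{equation*}
\Delta_k^d\sum e^2\leq\kappa^2R_k^{d+2},\qquad\max e\leq\kappa^\gamma R_k,\qquad\gamma:=\tfrac1{d+3}.
\end{equation*}
\end{definition}
The patches of level $k$ define a map $S_k(y):=S_{k,p_k(y)}([y]_k)\in X$. If all of them are good, then summing over centers gives, for $y\in Y$ and $t\geq R_k$,
\begin{equation}\label{eq:level}
\sup_Y|S_k-S|\leq2\kappa^\gamma R_k,\qquad\int_{Y\cap B(y,t)}|S_k-S|^2\lesssim\kappa^2R_k^2\,t^d.
\end{equation}
At level $0$, every patch is an optimal plan between the probability measures proportional to $\sum_{x\in X_0}f(x)\delta_x$ and $\sum_{y\in Y_0}g(y)\delta_y$.

\subsection{Local updates}\label{sub:local}
We now construct the patch of level $k+1$ with center $p$. Put $R=R_{k+1}$ and $r=R/J$. Its \emph{parent} is the patch $(k,p_k(p))$, which provides $\bar x=S_k(p)$ and $\tilde T(x)=T_{k,p_k(p)}([x]_k)$.

Let $\chi(y)=e^{-|y-p|/R}$. The map $S$ is also optimal from $\chi\nu$ to $\chi(T)\mu$, and both measures are concentrated near scale $R$. The second measure is unknown. We replace $T$ by $\tilde T$ in it, and then correct its mass on cells of size $r$.

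To define the cells, let $x_\alpha$ run over $X\cap(r/C)\bz^d$, with $C$ so large that every point of $X$ is within $r/2$ of some $x_\alpha$. On $X$, define the partition of unity
\begin{equation}\label{eq:partition}
\theta_\alpha(x)=\frac{(r^2-|x-x_\alpha|^2)_+^3}{\sum_{\alpha'}(r^2-|x-x_{\alpha'}|^2)_+^3},\qquad|D^i\theta_\alpha|\leq Cr^{-i}\quad(i\leq2).
\end{equation}
Call $\alpha$ \emph{active} if $|x_\alpha-\bar x|\leq\Lambda^3R$. There are $\lesssim J^d$ active indices. Their true masses are
\begin{equation*}
Q_\alpha=\int_X\theta_\alpha\,\chi(T)\,d\mu=\int_Y\theta_\alpha(S)\,\chi\,d\nu.
\end{equation*}
Given estimates $\hat Q_\alpha$, we form the probability measures
\begin{equation}\label{eq:marginals}
\hat\mu_\alpha\propto\sum_{x\in X_{k+1}}\theta_\alpha(x)\chi(\tilde T(x))f(x)\delta_x,\quad
\hat\mu\propto\sum_{\alpha\text{ active}}\hat Q_\alpha\hat\mu_\alpha,\quad
\hat\nu\propto\sum_{y\in Y_{k+1}\cap B(p,\Lambda R)}\chi(y)g(y)\delta_y.
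\end{equation}
The new patch is an optimal plan between $\hat\mu$ and $\hat\nu$. This transportation problem has size $\kappa^{-O(1)}$ and is solved exactly in time $\kappa^{-O(1)}$~\citep{Orl93}.
\begin{proposition}\label{prop:local}
The patches of level $0$ are good. If the parent is good and $|\hat Q_\alpha/Q_\alpha-1|\leq\kappa/J$ for every active $\alpha$, then the new patch is good.
\end{proposition}

\subsection{Newton updates}\label{sub:newton}
The masses $Q_\alpha$ are needed to a higher accuracy than the existing patches provide. We obtain it from an exact identity that is nearly insensitive to errors in $S$.

Fix an active $\alpha$. Write $\theta=\theta_\alpha$ and $\omega=\min\{3,\chi/\chi(\tilde T(x_\alpha))\}$. If the parent is good, the truncation has no effect where $\theta(S)\neq0$. Thus $Q_\alpha=\chi(\tilde T(x_\alpha))\,Q$, where $Q=\int\theta(S)\,\omega\,d\nu\geq r^d/C$. For a function $z$ on $X$ and a divergence-free field $b$ compactly supported in $Y$, set
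\begin{equation*}
I(y,x)=g(y)\big(\theta(x)\omega(y)-z(x)\big)-\langle b(y),x\rangle.
\end{equation*}
Since $S$ is a gradient and pushes $\nu$ to $\mu$,
\begin{equation}\label{eq:identity}
Q=\int_Xz\,d\mu+\int_YI(y,S(y))\,dy.
\end{equation}
The condition $\nabla_xI(y,S(y))=0$ is the adjoint Newton equation of the transport problem. We solve it approximately on meshes that become coarser away from $p$.

Split $Y$ into shells $\Omega_j=\{y\in Y:R_{j+1}\leq|y-p|<R_j\}$ for $j<k$, and $\Omega_k=Y\cap B(p,R_k)$. Let $V_j=R^{d-1}R_j^{-d}$. We take $z=\sum_{j\leq k}z_j$ and $b=\sum_{j\leq k}b_j$ of the following form.
\begin{itemize}
\item $z_j(x)=R_jV_j\sum_ic_{j,i}\,\mathsf N(x/(hR_j)-i)$. Here $\mathsf N$ is the centered tensor-product cubic B-spline, and $i\in\bz^d$ satisfies $|hR_ji-\bar x|\leq3R_j$.
\item $b_j$ is a divergence-free, lowest-order Raviart--Thomas field on the grid $hR_j\bz^d$. On each cube, each component is an affine function of the corresponding coordinate alone. The normal component is continuous across each face, where it equals $V_j$ times a coefficient. The field vanishes outside the cubes whose vertices all lie in $Y\cap B(p,3R_j)$.
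\end{itemize}
The vector $c$ of all coefficients has length $\lesssim h^{-d}$ and ranges over an explicit linear subspace $\VCal$. For a map $F:Y\to X$, define the residual
\begin{equation*}
\ECal(c;F)=\sum_{j\leq k}V_j^{-2}R_j^{-d}\int_{\Omega_j}|\nabla_xI(y,F(y))|^2\,dy.
\end{equation*}
The following lemma is the key step. It holds uniformly up to the boundary.
\begin{lemma}\label{lem:key}
If the parent is good, there is $c\in\VCal$ with $\|c\|_\infty\leq1/h$ and $\ECal(c;S)\leq s^2$.
\end{lemma}
On $\Omega_j$, let $\tilde S(y)=S_{j,p_j(p)}([y]_j)$; this uses one patch per level. On the same shell, put $F_j=\tilde S$ and $F_l=S_l$ for $j<l\leq k$. We also define
\begin{equation}\label{eq:intensity}
\varrho(y)=|\nabla_xI(y,\tilde S(y))|+sV_j,\qquad N_l=s\Big(\frac{R_l}R\Big)^2,\qquad n_{j,l}(y)=\frac{N_l\,\varrho(y)^2}{s^2V_j^2R_j^d}.
\end{equation}
Algorithm~\ref{alg:newton} evaluates Eq.~\eqref{eq:identity} by telescoping over the maps $F_l$.
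\begin{algorithm}[!t]
\caption{Estimating $Q_\alpha$}\label{alg:newton}
\begin{algorithmic}[1]
\STATE Approximate $\ECal(\cdot;\tilde S)$ using $\lceil\kappa^{-2}\rceil$ uniform points in each $B(p,R_j)$. Minimize the result plus $h^{d+3}|c|^2$ over $\VCal$ by solving a linear system. This fixes $z$, $b$ and $I$.
\STATE Estimate each $\int z_j\,d\mu$ and each $\int_{\Omega_j}I(y,\tilde S(y))\,dy$ using $\lceil\kappa^{-5}R^{-2}\rceil$ uniform points in $B(\bar x,4R_j)$ and $B(p,R_j)$, respectively.
\FOR{$0\leq j<l\leq k$}
\STATE Draw a Poisson process on $\Omega_j$ with intensity $n_{j,l}$. If it has more than $\Lambda N_l$ points, record $0$. Otherwise record the sum over its points of $[I(y,F_l(y))-I(y,F_{l-1}(y))]/n_{j,l}(y)$.
\STATE Keep the median of $\lceil\Lambda^2\rceil$ independent repetitions of line~4.
\ENDFOR
\STATE Return $\chi(\tilde T(x_\alpha))$ times the sum of the values from lines~2 and~5.
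\end{algorithmic}
\end{algorithm}
\begin{proposition}\label{prop:newton}
Suppose that all patches of levels $0,\ldots,k$ are good. With probability at least $1-e^{-\Lambda}$, Algorithm~\ref{alg:newton} returns $\hat Q_\alpha$ with $|\hat Q_\alpha/Q_\alpha-1|\leq\kappa/J$, and it takes time $\kappa^{-O(1)}R^{-2}$ apart from computing patches. Besides the patches that define $\tilde S$, it requests $\lesssim N_l$ patches of level $l$, for each $l\leq k$.
\end{proposition}

\subsection{Algorithm}
Algorithm~\ref{alg:patch} combines the two updates. A patch is computed only when it is requested, and it is then stored.
\begin{algorithm}[!t]
\caption{Computing the patch of level $k+1$ with center $p$}\label{alg:patch}
\begin{algorithmic}[1]
\STATE Request the patches $(j,p_j(p))$ for $j=0,\ldots,k$.
\STATE For each active $\alpha$, compute $\hat Q_\alpha$ with Algorithm~\ref{alg:newton}.
\STATE Return an optimal plan between the measures $\hat\mu$ and $\hat\nu$ of Eq.~\eqref{eq:marginals}.
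\end{algorithmic}
\end{algorithm}

The full method first estimates $c_X$ and $c_Y$ by plain Monte Carlo and normalizes the oracles. To approximate $S(y)$, it returns $S_{\bar k}(y)$. To approximate the cost, let $G_l(y)=\frac12g(y)|S_l(y)-y|^2$ on $Y$, with $G_{-1}=0$. The method estimates each $\int_Y(G_l-G_{l-1})$, $l\leq\bar k$, using $\lceil\Lambda^4K^2R_l^2\eps^{-2}\rceil$ uniform points in $[-M,M]^d$, and returns the sum. It halts with output $0$ if a requested quantity is undefined or if it exceeds the time bound below.

\subsection{Convergence Analysis}
Our main result is the following.
\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds with $m=2$ and that evaluation oracles for $\mu$ and $\nu$ are given. For every $\delta>0$ and $\eps\in(0,\frac12)$, the method runs in time $C(d,M,\delta)\,\eps^{-2-\delta}$. With probability at least $1-\eps$, it returns $\OT(\mu,\nu)$ within error $\eps$. The same bounds hold for computing $S(y)$ at any given $y\in Y$, and, by symmetry, $T(x)$ at any given $x\in X$.
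\end{theorem}
The exponent comes from a simple count. If a patch of level $l$ costs about $R_l^{-2}$, then the $J^dN_l$ requests to that level cost about $J^dsR^{-2}$. Since $J^ds\ll1$, the overheads do not multiply along the recursion. The dimension enters the exponent only through a single factor $\kappa^{-O(1)}\leq\eps^{-\delta}$.
\begin{remark}\label{rem:opt}
Translating $\nu$ by a vector $v$ changes the cost by $\langle v,\int y\,d\nu-\int x\,d\mu\rangle+\frac12|v|^2$. Hence an OT algorithm computes the mean of $\mu$. Take $f(x)=1+F(x)-F(x-\frac12e_1)$ on the unit cube, with $F$ small in $C^2$ and supported in $\{x_1<\frac12\}$. The mean then determines $\int F$, and computing this integral takes $\Omega(\eps^{-2d/(d+4)})$ randomized queries~\citep{Nov88}. So no exponent below $2$ works in all dimensions. For very smooth potentials, the evaluation-based bound $\tilde O(\eps^{-7d/(m-d)})$ of~\citet{Vac21} can be better than ours.
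\end{remark}

\section{Estimation from Samples}\label{sec:stat}
Applying Theorem~\ref{thm:main} to local polynomial density estimates gives the guarantee that kernel-based OT was designed for.
\begin{theorem}\label{thm:stat}
Suppose that Assumption~\ref{ass:main} holds with $m>2d+2$. We are given $n$ independent samples from each of $\mu$ and $\nu$, and membership oracles for $X$ and $Y$. For every $\delta>0$, there is an estimator computable in time $Cn^{1+\delta}$ with
\begin{equation*}
\mathbb E\,|\widehat\OT-\OT(\mu,\nu)|\leq Cn^{-1/2},\qquad C=C(d,m,M,\delta).
\end{equation*}
\end{theorem}
Our method chooses where to query the supports, and it groups its queries in small clusters. Kernel-based OT instead uses \emph{filling points}, which are drawn uniformly from $X\times Y$ or taken from a fixed sequence. For uniform distributions, points of the first kind are just further samples. Neither kind is enough.
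\begin{theorem}\label{thm:lower}
Let $d\geq5$. Consider any estimator that sees $n$ independent samples from each of $\mu$ and $\nu$, and the membership in $X$ and $Y$ of $n$ points fixed in advance. There are open convex sets $X,Y$ between $B(0,\frac12)$ and $B(0,1)$ such that, for the uniform distributions on them,
\begin{equation*}
\mathbb P\big(|\widehat\OT-\OT(\mu,\nu)|\geq c_d\,n^{-10/(d+3)}\big)\geq\tfrac13,
\end{equation*}
where $c_d>0$ depends only on $d$.
\end{theorem}

\section{Concluding Remarks}\label{sec:conclu}
In each fixed dimension, quadratic OT between positive $C^2$ densities on convex bodies can be computed from density evaluations almost at the rate of plain Monte Carlo integration. Boundary singularities of the potentials do not affect the exponent. The result is asymptotic: our constants grow very quickly with $d$ and $1/\delta$, and we have not implemented the method. We do not know whether one can take $\delta=0$, or whether a dimension-free exponent is possible for nonconvex supports.

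\appendix
\section{Preliminary Estimates}\label{app:prelim}
In Appendices~\ref{app:prelim}--\ref{app:newton} the instance is smooth. We allow the algorithm to use \emph{approximate oracles}: measurable functions that vanish off the supports and are within $\eps_0:=\kappa^4\eps$ of $f$ and $g$ on them. We put $\tau=\eps^{10}$. All radii and meshes are at least $\eps^2$.

\paragraph{Convex geometry.} For $y\in Y$ and $t\leq C$, contracting the inner ball of $Y$ towards $y$ shows that $Y\cap B(y,t)$ contains a ball of radius $t/C$. Hence the scaled Sobolev, Morrey, Poincar\'e and trace inequalities hold on this convex set with uniform constants. Its points within distance $u$ of its boundary have volume at most $Cut^{d-1}$. The same holds in $X$.

\paragraph{Distortion.} Let $H=DS=D^2\psi$ and $\lambda=\max\{\|H\|,\|H^{-1}\|\}$. Since $\det H=g/f(S)\in[M^{-2},M^2]$, Proposition~\ref{prop:CT} bounds $\lambda$ in $L^q(Y)$ and $\lambda(T)$ in $L^q(X)$. Choose $q\geq4d$ with $\tau^{-d/q}\leq\Lambda^{1/2}$. The inequalities of H\"older and Morrey give
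\begin{equation}\label{eq:lip}
\int_{Y\cap B(y,t)}\lambda^{4d}\leq\Lambda^{4d}t^d\quad(t\geq\tau),\qquad|S(y)-S(y')|\leq\Lambda(|y-y'|+\tau).
\end{equation}
We also have
\begin{equation}\label{eq:mono}
\langle S(y)-S(y'),y-y'\rangle\geq\Lambda^{-2}|y-y'|^2-\Lambda^2\tau.
\end{equation}
To see this, replace $y$ and $y'$ by $(1-\tau)y+\tau v$ and $(1-\tau)y'+\tau v$, with $v$ uniform in the inner ball. This changes the left side by at most $C\Lambda\tau$. Each point of the new segment is uniform on a ball of radius $\tau/M$, so $\mathbb E\lambda\leq C\Lambda$ there. By Jensen's inequality, $\mathbb E\lambda^{-1}\geq1/(C\Lambda)$. Integrating $H$ along the segment proves Eq.~\eqref{eq:mono}. Eqs.~\eqref{eq:lip} and~\eqref{eq:mono} hold for $T$ and $\lambda(T)$ as well.

\paragraph{Stability.} Define the duality gap
\begin{equation*}
\mathcal D(x,y)=\varphi(x)+\psi(y)-\langle x,y\rangle=\int_0^1\big\langle T\big(S(y)+u(x-S(y))\big)-y,\;x-S(y)\big\rangle\,du.
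\end{equation*}
The integrand is nonnegative. Eqs.~\eqref{eq:lip} and~\eqref{eq:mono} give $\mathcal D\lesssim|x-S(y)|^2+\tau$ and $|x-S(y)|^2\lesssim\mathcal D+\tau$. An optimal plan $\pi$ between any probability measures $\mu'$ on $X$ and $\nu'$ on $Y$ minimizes $\int\mathcal D\,d\pi$. Therefore
\begin{equation}\label{eq:stab}
\int|x-S(y)|^2\,d\pi\lesssim W_2^2(\mu',S_\#\nu')+\tau.
\end{equation}
Next, let $P$ have a density within a constant factor of a log-concave density, and second moment at most $Ct^2$ about some point. Its Poincar\'e constant is at most $Ct^2$~\citep{Bob99}. Since $W_2(P',P)\leq2\|P'-P\|_{\dot H^{-1}(P)}$~\citep{Pey18},
\begin{equation}\label{eq:var}
W_2^2(P',P)\leq Ct^2\operatorname{Var}_P(dP'/dP).
\end{equation}

\paragraph{Discretization.} Let $\varpi\geq0$ vanish outside a ball of radius $t$, where $\Delta_k\leq t\leq\Lambda R_k$. Suppose that $\varpi\lesssim1$, that its Lipschitz constant on the part of $X$ in the ball is $\lesssim1/t$, and that $\int_X\varpi\gtrsim t^d$. Let $u:X_k\to[1/C,C]$. Then the probability measures
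\begin{equation}\label{eq:disc}
P\propto\varpi(x)u([x]_k)\,d\mu(x),\quad P'\propto\sum_{x\in X_k}\varpi(x)u(x)f(x)\delta_x\quad\text{satisfy}\quad W_2^2(P,P')\lesssim t\Delta_k.
\end{equation}
Indeed, rounding moves points by at most $C\Delta_k$. Away from a layer of width $C\Delta_k$ along the boundaries of $X$ and of the ball, the rounding cells are cubes on which $\varpi f$ varies by $\lesssim\Delta_k/t$. So the rounded measure is within total variation $\lesssim\Delta_k/t$ of $P'$. This remains true for approximate oracles, and the same holds on $Y$.

\section{Proof of Proposition~\ref{prop:local}}
We have $|\bar x-S(p)|\leq2\kappa^\gamma R_k\leq r$. By Eq.~\eqref{eq:lip}, $T$ maps $X\cap B(\bar x,2\Lambda^3R)$ into $B(p,\Lambda^5R)$. So $\tilde T$ is defined on this set, and $|\tilde T-T|\leq2\kappa^\gamma R_k\leq r$ there. On the support of an active $\theta_\alpha$, both $\chi(T)$ and $\chi(\tilde T)$ are within a factor $2$ of $\chi(\tilde T(x_\alpha))$. This also justifies the claims about $\omega$ and $Q$ in Section~\ref{sub:newton}.

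\paragraph{Errors inside the cells.} Let $\mu_\alpha=\theta_\alpha\chi(T)\mu/Q_\alpha$, and let $\tilde\mu_\alpha$ be the probability measure proportional to $\theta_\alpha(x)\chi(\tilde T([x]_{k+1}))\,d\mu(x)$. The density of $\mu_\alpha$ is comparable to a multiple of the log-concave function $(r^2-|x-x_\alpha|^2)_+^3\mathbf 1_X$. Moreover, $d\tilde\mu_\alpha/d\mu_\alpha\propto e^u$, where
\begin{equation*}
|u(x)|\leq|\tilde T([x]_{k+1})-T(x)|/R\leq1.
\end{equation*}
Eq.~\eqref{eq:var} gives $W_2^2(\tilde\mu_\alpha,\mu_\alpha)\leq Cr^2\int u^2\,d\mu_\alpha$.

In what follows, sums run over active indices. We have $\sum\theta_\alpha(S)=1$ on $Y\cap B(p,\Lambda R)$, so $\sum\hat Q_\alpha$ is comparable to $R^d$. With $\hat w_\alpha=\hat Q_\alpha/\sum\hat Q_{\alpha'}$, we obtain
\begin{equation*}
\sum\hat w_\alpha W_2^2(\tilde\mu_\alpha,\mu_\alpha)\leq\frac C{J^2R^d}\int_{X\cap B(\bar x,\Lambda^3R+r)}|\tilde T([x]_{k+1})-T(x)|^2\,dx\lesssim\Big(\frac{\kappa R}J\Big)^2.
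\end{equation*}
The last step uses that the parent is good and is evaluated within $C\Delta_k$ of $x$. By Eq.~\eqref{eq:disc}, $W_2^2(\hat\mu_\alpha,\tilde\mu_\alpha)\lesssim\kappa^3R^2$. Convexity of $W_2^2$ now gives $W_2(\hat\mu,\mu')\lesssim\kappa R/J$ for $\mu'=\sum\hat w_\alpha\mu_\alpha$.

\paragraph{Errors in the masses.} Let $\nu_\chi$ be the normalization of $\chi\nu$. Its density is comparable to a log-concave one, and its second moment about $p$ is at most $CR^2$. The density of $T_\#\mu'$ with respect to $\nu_\chi$ is proportional to $\sum(\hat Q_\alpha/Q_\alpha)\theta_\alpha(S)$. This function is at most $2$. It is within $\kappa/J$ of $1$ on $B(p,\Lambda R)$, whose complement has $\nu_\chi$-mass at most $Ce^{-\Lambda}R^{-d}\leq\tau$. Eqs.~\eqref{eq:var} and~\eqref{eq:disc} give $W_2(T_\#\mu',\hat\nu)\lesssim\kappa R/J$. By Eq.~\eqref{eq:lip}, $W_2(\hat\mu,S_\#\hat\nu)\lesssim\kappa R/J$. So Eq.~\eqref{eq:stab} shows that the new patch $\pi$ satisfies
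\begin{equation}\label{eq:L2}
\int\big(|x-S(y)|^2+|T(x)-y|^2\big)\,d\pi\lesssim(\kappa R/J)^2.
\end{equation}
Every grid point $y\in B(p,5R)$ has mass at least $(\Delta_{k+1}/R)^d/C$. So does every grid point $x$ with $T(x)\in B(p,3R)$, because some $\alpha$ has $\theta_\alpha(x)\geq1/C$ and $\hat w_\alpha\geq(r/R)^d/C$. By Jensen's inequality, $\Delta_{k+1}^d\sum e^2\lesssim J^{-2}\kappa^2R^{d+2}$. For $c_1$ large, this is the first bound in Definition~\ref{def:good}.

\paragraph{The uniform bound.} Let $(x,y)$ be in the support of $\pi$, with $y$ or $T(x)$ in $B(p,3R)$. Put $e=|T(x)-y|\leq2\Lambda^5R$, and suppose that $e\geq\sqrt\kappa R$. Choose $t\in\{\Lambda^{-6},1-\Lambda^{-6}\}$ so that $y^*=(1-t)y+tT(x)$ lies in $Y\cap B(p,4R)$. By Eq.~\eqref{eq:mono},
\begin{equation*}
\langle x-S(y^*),y-y^*\rangle=-\tfrac t{1-t}\langle x-S(y^*),T(x)-y^*\rangle\leq-\Lambda^{-9}e^2.
\end{equation*}
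Let $(x',y')$ be in the support with $|y'-y^*|\leq\rho:=\Lambda^{-20}e^2/R$. The support of an optimal plan is monotone, so
\begin{equation*}
0\leq\langle x-x',y-y'\rangle\leq-\Lambda^{-9}e^2+2\Lambda^5R\big(|x'-S(y')|+\Lambda(\rho+\tau)\big)+4\Lambda^3R\rho.
\end{equation*}
Hence $|x'-S(y')|\gtrsim e^2/R$. Since $\Lambda\Delta_{k+1}\leq\rho\leq R$, such pairs have total mass $\gtrsim(e/R)^{2d}$. Eq.~\eqref{eq:L2} gives $(e/R)^{2d+4}\lesssim\kappa^2$. In all cases, $e$ and $|x-S(y)|$ are $\lesssim\kappa^{1/(d+2)}R$, and so at most $\kappa^\gamma R$ for $c_4$ large. Taking conditional means proves the second bound.

At level $0$, Eqs.~\eqref{eq:disc} and~\eqref{eq:stab} give Eq.~\eqref{eq:L2} with $R=R_0$, and the rest of the argument is unchanged.

\section{Proof of Lemma~\ref{lem:key}}
We first show that the exact adjoint solution decays like the field of a dipole. We then approximate it in $\VCal$.
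\begin{lemma}\label{lem:dipole}
Let $p\in Y$ and $\eps^2\leq\rho\leq2M$. Let $a$ be a smooth field, compactly supported in $Y\cap B(p,\rho)$, with $\rho^i|D^ia|\leq A$ for $i\leq2$. Put $\Theta(t)=A\rho^dt^{-d}$, $\ell(y)=\rho+|y-p|$ and $\ell'(x)=\rho+|x-S(p)|$. There is a smooth function $z$ on $\overline X$ such that $b=a-g\nabla z(S)$ is divergence-free and tangent to $\partial Y$, and
\begin{gather*}
|b|\lesssim\lambda^{1/2}\Theta(\ell),\qquad|\nabla z|\lesssim\lambda(T)^{1/2}\Theta(\ell'),\qquad|z|\lesssim\ell'\Theta(\ell'),\\
\int_{\{\ell\geq t\}}|Db|+\int_{\{\ell'\geq t\}}|D^2z|\lesssim t^{d-1}\Theta(t)\qquad(t\geq\rho).
\end{gather*}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:dipole}}
Let $\Gamma(u,v)=\langle H^{-1}\nabla u,\nabla v\rangle$, $\Gamma(u)=\Gamma(u,u)$ and $Lu=g^{-1}\dv(gH^{-1}\nabla u)$. Thus $L$ is the weighted Laplacian for the metric $H$ and the measure $\nu$. The Neumann condition for $u$ says that $w=H^{-1}\nabla u$ is tangent to $\partial Y$.

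\paragraph{Step 1: a gradient bound up to the boundary.} We claim that, for smooth $u$ with the Neumann condition, $y\in Y$ and $\tau\leq t\leq C$,
\begin{equation}\label{eq:moser}
\sup_{Y\cap B(y,t)}\Gamma(u)\lesssim t^{-d}\int_{Y\cap B(y,2t)}\Gamma(u)+t^4\sup_{Y\cap B(y,2t)}|\nabla Lu|^2.
\end{equation}
The Bakry--\'Emery tensor of $L$ is a nonnegative tensor minus $\frac12\big(D^2\log g+H(D^2\log f)(S)H\big)$; see~\citet{Kol14} or~\citet[Section~2]{KK17}. It is therefore at least $-C\lambda H$. Bochner's formula gives
\begin{equation*}
\tfrac12L\Gamma(u)\geq|\operatorname{Hess}u|_H^2+\Gamma(u,Lu)-C\lambda\Gamma(u).
\end{equation*}
Take $e>t^2\sup_{Y\cap B(y,2t)}|\nabla Lu|$ and put $U=(\Gamma(u)+e^2)^{1/2}$. Since $\Gamma(\Gamma(u))\leq4|\operatorname{Hess}u|_H^2\,\Gamma(u)$, we get on $Y\cap B(y,2t)$
\begin{equation}\label{eq:sub}
LU\geq-C\lambda U-\lambda^{1/2}|\nabla Lu|\geq-C\lambda t^{-2}U.
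\end{equation}

We next check the sign at the boundary. Let $h_X$ and $h_Y$ be smooth convex defining functions of $X$ and $Y$. On $\partial Y$ we have $H\nabla h_X(S)=\varkappa\nabla h_Y$ with $\varkappa>0$. Put $\bar u=u\circ T$, so that $w=\nabla\bar u(S)$. The Neumann condition can be written in two ways:
\begin{equation*}
\langle\nabla\bar u(S),\nabla h_Y\rangle=0,\qquad\langle\nabla u,\nabla h_X(S)\rangle=0.
\end{equation*}
Differentiating both along the tangent vector $w$, and using $Hw=\nabla u$, gives
\begin{equation*}
D^2\bar u(\nabla u,\nabla h_Y)=-D^2h_Y(w,w)\leq0,\qquad D^2u(w,\nabla h_X)=-D^2h_X(\nabla u,\nabla u)\leq0.
\end{equation*}
The outward conormal is $H^{-1}\nabla h_Y=\nabla h_X(S)/\varkappa$. The derivative of $\Gamma(u)=\langle\nabla\bar u(S),\nabla u\rangle$ in this direction is $D^2\bar u(\nabla u,\nabla h_Y)+D^2u(w,\nabla h_X)/\varkappa\leq0$.

Now rescale to $t=1$. Test Eq.~\eqref{eq:sub} with $\xi^2U^{\beta-1}$, where $\beta\geq\frac32$ and $\xi$ is a cutoff in $B(y,2)$. The boundary term has a favorable sign, so
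\begin{equation*}
\int\lambda^{-1}|\nabla(\xi U^{\beta/2})|^2\leq C\beta^2\int\lambda\,(|\nabla\xi|^2+\xi^2)\,U^\beta.
\end{equation*}
Let $\frac1{q_1}=\frac12-\frac1{8d}$ and $\frac1{q_2}=\frac12+\frac1{8d}-\frac1d$, so that $q_1<q_2<\infty$. Apply H\"older's inequality on both sides, with $\|\lambda\|_{4d}\leq C\Lambda$, and then Sobolev's inequality. This gives
\begin{equation*}
\|\xi U^{\beta/2}\|_{q_2}\leq C\Lambda\beta\,\big\|(|\nabla\xi|+\xi)U^{\beta/2}\big\|_{q_1}.
\end{equation*}
Iterate with $\beta_i=(4/q_1)(q_2/q_1)^i$ on balls of radius $1+2^{-i}$. Since $\sum1/\beta_i$ depends only on $d$, we obtain $\sup_{B(y,1)}U\lesssim\|U\|_{L^2(B(y,2))}$. This proves Eq.~\eqref{eq:moser}.

\paragraph{Step 2: decay.} Let $\zeta$ solve $gL\zeta=\dv a$ with the Neumann condition. Put $z=\zeta\circ T$, normalized to have mean zero on $X$. From now on $w=H^{-1}\nabla\zeta=\nabla z(S)$. Then $b=a-gw$ is divergence-free and tangent to $\partial Y$. Testing the equation with $\zeta$ gives $\int\Gamma(\zeta)\lesssim A^2\rho^d$.

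For $t\geq2\rho$, let $\xi\in[0,1]$ be smooth, equal to $0$ on $B(p,t)$ and to $1$ outside $B(p,2t)$. Put $E=\int\xi\Gamma(\zeta)\,d\nu$. Let $u$ solve $gLu=\dv(\xi gw)$ with the Neumann condition. Then $\int\Gamma(u)\,d\nu\leq E$, and $Lu=0$ on $B(p,t)$. By Eq.~\eqref{eq:moser}, $\Gamma(u)\lesssim t^{-d}E$ on the support of $a$. Hence
\begin{equation*}
E=\int\Gamma(u,\zeta)\,d\nu=\int\langle a,\nabla u\rangle\leq\int|a|\lambda^{1/2}\Gamma(u)^{1/2}\lesssim A\rho^dt^{-d/2}E^{1/2}.
\end{equation*}
Together, the two bounds give $\int_{\{\ell\geq t\}}\Gamma(\zeta)\lesssim t^d\Theta(t)^2$ for all $t\geq\rho/2$.

Apply Eq.~\eqref{eq:moser} to $\zeta$ with $t=\ell(y)/4$. The source term appears only if $\ell(y)\leq4\rho$, and it is then at most $CA^2$. So $\Gamma(\zeta)^{1/2}\lesssim\Theta(\ell)$. We have $|w|^2\leq\lambda\Gamma(\zeta)$, and $\ell\lesssim\ell'(S)\lesssim\ell$ by Eq.~\eqref{eq:lip}. This proves the bounds on $b$ and $\nabla z$.

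Summing over dyadic shells gives $\int_X|\nabla z|\lesssim A\rho^d$. Apply the $L^1$ Poincar\'e inequality on the convex sets $X\cap B(S(p),2^it)$ and sum over $i\geq0$. The mean of $|z|$ on $X\cap B(S(p),t)$ is then $\lesssim t\Theta(t)$ for $t\geq\rho$. By Morrey's inequality, the oscillation of $z$ on $X\cap B(x,\ell'(x)/2)$ is $\lesssim\ell'(x)\Theta(\ell'(x))$. This proves the bound on $z$.

\paragraph{Step 3: second derivatives.} A smooth field $v$ tangent to the boundary of a smooth convex domain satisfies $\int\operatorname{tr}((Dv)^2)\leq\int(\dv v)^2$~\citep[Theorem~3.1.1.1]{Gri85}. Let $G=H^{1/2}D^2z(S)H^{1/2}$. Then $Dw=H^{-1/2}GH^{1/2}$, and so
\begin{equation*}
\operatorname{tr}((Dw)^2)=|G|^2,\qquad|\langle\nabla\xi,(Dw)w\rangle|\leq\lambda^{1/2}|\nabla\xi|\,|G|\,\Gamma(\zeta)^{1/2}.
\end{equation*}
Take $v=\xi w$, and use $\dv w=L\zeta-\langle\nabla\log g,w\rangle$. We obtain
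\begin{equation*}
\int\xi^2|G|^2\leq C\int\Big(\lambda(|\nabla\xi|^2+\xi^2)\Gamma(\zeta)+\xi^2(L\zeta)^2\Big).
\end{equation*}
Choose $\xi=1$ on $\{t\leq\ell\leq2t\}$, supported in $\{t/2\leq\ell\leq4t\}$. The right side is then $\lesssim t^{d-2}\Theta(t)^2$. Since $|Dw|+|D^2z(S)|\leq2\lambda|G|$, the integral of $|Dw|+|D^2z(S)|$ over the shell is $\lesssim t^{d-1}\Theta(t)$. Summing over dyadic shells and changing variables proves the last bound of Lemma~\ref{lem:dipole}.

\subsection{Approximation in $\VCal$}
\paragraph{Smoothing.} Let $\phi_X$ and $\phi_Y$ be smooth probability densities supported in the concentric balls of radius $1/(2M)$ inside the inner balls of $X$ and $Y$. For a field $v$ on $Y$, extended by zero, and a function $z$ on $X$, define for small $u>0$
\begin{equation*}
v^u(y)=\int v\Big(\frac{y-uy'}{1-u}\Big)\phi_Y(y')\,dy',\qquad z^u(x)=\int z\big((1-u)x+ux'\big)\phi_X(x')\,dx'.
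\end{equation*}
By convexity, $v^u$ vanishes within distance $u/C$ of $\partial Y$, and $z^u$ is defined within distance $u/C$ of $X$. Supports grow by at most $Cu$. If $v$ is divergence-free and tangent to $\partial Y$, then $v^u$ is divergence-free. For $(F,F^u)=(v,v^u)$ or $(\nabla z,\nabla z^u)$, the usual mollifier estimates hold:
\begin{equation}\label{eq:mollify}
\|F^u\|_4\leq C\|F\|_4,\quad\|D^iF^u\|_\infty\leq Cu^{-i-d/q}\|F\|_q,\quad\|F^u-F\|_1\leq Cu(\|DF\|_1+\|F\|_1).
\end{equation}
In the last one, the trace inequality controls the jump of the zero extension of $v$.

\paragraph{The source.} Let $a=g\omega\nabla\theta(S)$. It is supported in $B(p,\Lambda^5R)$, and
\begin{equation*}
|a|\lesssim J/R,\qquad|a(y)-a(y')|\lesssim(J/R)^2(|y-y'|+\tau).
\end{equation*}
Let $a^*=a^u$ with $u=s^3R$. It is supported in $\Omega_k$. Treating the boundary layer of width $Cu$ separately, we get $\|a-a^*\|_2^2\lesssim J^4s^3R^{d-2}$. Apply Lemma~\ref{lem:dipole} to $a^*$ with $\rho=R_k$ and $A\lesssim Js^{-6}/R$. This gives $z^*$ and $b^*$ with $a^*=g\nabla z^*(S)+b^*$ and $\Theta(R_j)\leq s^{-7}V_j$.

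\paragraph{Separating the scales.} For $j\leq k$, let $\xi_j$ be a standard cutoff equal to $1$ on $B(p,R_j)$ and supported in $B(p,2R_j)$. Let $\xi_j'$ be its translate centered at $S(p)$, and put $\xi_{k+1}=\xi'_{k+1}=0$. Note that $\xi_0=1$ on $Y$ and $\xi_0'=1$ on $X$.

The function $\langle\nabla\xi_j,b^*\rangle$ has integral zero. By Bogovskii's theorem~\citep[Lemma~III.3.1]{Gal11}, it is the divergence of a field $v_j\in W_0^{1,4}(Y\cap B(p,2R_j))$ with $\|Dv_j\|_4\leq C\|\langle\nabla\xi_j,b^*\rangle\|_4$. In particular, $v_0=v_{k+1}=0$. Define
\begin{equation*}
z_j^*=(\xi_j'-\xi_{j+1}')z^*,\qquad b_j^*=(\xi_j-\xi_{j+1})b^*-v_j+v_{j+1}.
\end{equation*}
These sum to $z^*$ and $b^*$. Each $b_j^*$ is divergence-free, tangent to $\partial Y$, and supported in $B(p,2R_j)$. On the supports of the cutoff differences, $\ell$ and $\ell'$ are at least $R_{j+1}$. So Lemma~\ref{lem:dipole} and Eq.~\eqref{eq:lip} give, for $F\in\{\nabla z_j^*,b_j^*\}$,
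\begin{equation*}
R_j^{-1}\|z_j^*\|_\infty+R_j^{-d/4}\|F\|_4+R_j^{1-d}\|DF\|_1\lesssim s^{-7}V_j.
\end{equation*}

\paragraph{Interpolation.} Smooth the $j$th pieces with $u=\sigma R_j$, where $\sigma=h^{1/(d+1)}$. By Eq.~\eqref{eq:mollify} and $\|\cdot\|_2\leq\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$,
\begin{equation*}
\|F^u-F\|_2\lesssim\sigma^{1/3}s^{-7}V_jR_j^{d/2},\qquad|F^u|+u|DF^u|\lesssim\sigma^{-d/4}s^{-7}V_j.
\end{equation*}
Define $z_j$ by $R_jV_jc_{j,i}=(z_j^*)^u(hR_ji)$ for the splines that meet $X$, and $c_{j,i}=0$ otherwise. Let $b_j$ be the Raviart--Thomas field with the same face fluxes as $(b_j^*)^u$. It is divergence-free by the divergence theorem. Since $hR_j\ll u\ll R_j$, all spline coefficients are defined and the support restrictions of $\VCal$ hold. The coefficients are $\lesssim\sigma^{-d/4}s^{-7}$, hence at most $1/h$ for $c_3$ large.

The spline rule reproduces affine functions, and the flux rule reproduces constant fields. Thus $\nabla z_j$ and $b_j$ differ uniformly from the corresponding $F^u$ by at most $ChR_j\|DF^u\|_\infty\lesssim\sigma^{1/3}s^{-7}V_j$. Finally,
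\begin{equation*}
\nabla_xI(y,S(y))=(a-a^*)+\sum_{i\leq k}\Big(g\nabla(z_i^*-z_i)(S)+b_i^*-b_i\Big).
\end{equation*}
The $i$th term has $L^2$ norm $\lesssim\sigma^{1/3}s^{-7}R^{d-1}R_i^{-d/2}$. It vanishes on $\Omega_j$ when $i\geq j+2$, because $|y-p|\geq R_{j+1}$ and $|S(y)-\bar x|\geq R_{j+1}/(2\Lambda)$ there. Therefore $\ECal(c;S)\lesssim J^4s^3+\sigma^{2/3}s^{-14}$. For $c_2$ and then $c_3$ large, this gives $\ECal(c;S)\leq s^2$.

\section{Proof of Proposition~\ref{prop:newton}}\label{app:newton}
For $y\in\Omega_j$, let $\mathcal N_y$ be the convex set of $x\in X$ with $|x-S(y)|\leq2\kappa^\gamma R_j$. It contains $S(y)$ and all $F_l(y)$, $j\leq l\leq k$. If $j<k$, its points satisfy $|x-\bar x|\geq R_{j+1}/(2\Lambda)$, so $\theta$ and the splines of levels $\geq j+2$ vanish on it. It follows that, for every $j\leq k$, $c\in\VCal$ and $x\in\mathcal N_y$,
\begin{equation}\label{eq:Ibound}
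|I(y,x)|+|\nabla_xI(y,x)|+R_j|D_x^2I(y,x)|\leq h^{-O(1)}(1+|c|)V_j.
\end{equation}
Each random event excluded below has probability at most $e^{-\Lambda^2/C}$, and there are $h^{-O(1)}$ of them.

\paragraph{The linear system.} Let $\hat\ECal$ be the quadratic function computed in line~1. Apply Hoeffding's inequality to its coefficients, and use Eq.~\eqref{eq:Ibound}. The quantities $\hat\ECal(c)$, $\ECal(c;\tilde S)$ and $\ECal(c;S)$, with exact or approximate oracles, then differ by at most
\begin{equation*}
\kappa^\gamma h^{-O(1)}(1+|c|^2)\leq\tfrac12h^{d+3}(1+|c|^2)
\end{equation*}
for all $c$, if $c_4$ is large. The vector from Lemma~\ref{lem:key} has $h^{d+3}|c|^2\lesssim h$. So the minimum in line~1 is at most $2s^2$, and the minimizer satisfies $\ECal(c;\tilde S)\leq3s^2$ and $|c|\leq h^{-d-2}$. We fix this $c$. From now on, $I$ is formed with the oracle for $g$.

By Eq.~\eqref{eq:Ibound}, $\nabla_xI(y,\cdot)$ varies by at most $sV_j$ on $\mathcal N_y$. Therefore
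\begin{equation}\label{eq:sens}
I(y,\cdot)\text{ is }\varrho(y)\text{-Lipschitz on }\mathcal N_y,\qquad\int_{\Omega_j}\varrho^2\leq Cs^2V_j^2R_j^d.
\end{equation}

\paragraph{Bias.} Since the patches are good, $\int_{\Omega_j}|F_l-S|^2\lesssim\kappa^2R_l^2R_j^d$ for $j\leq l\leq k$, as in Eq.~\eqref{eq:level}. The integrals estimated in lines~2 and~4 add up to the right side of Eq.~\eqref{eq:identity}, with $F_k$ in place of $S$. By Eq.~\eqref{eq:sens} and the Cauchy--Schwarz inequality, this replacement causes an error
\begin{equation*}
\lesssim\sum_jsV_jR_j^d\,\kappa R_k\lesssim s\kappa R^d.
\end{equation*}
The oracle errors add at most $\eps_0h^{-O(1)}R^{d-1}\leq\kappa^2R^d$.

\paragraph{Sampling error.} Each sample in line~2 is bounded by $h^{-O(1)}R^{d-1}$. By Hoeffding's inequality, the total error there is at most $\kappa^2R^d$.

Without the cap on the number of points, the sum in line~4 is unbiased. By Eqs.~\eqref{eq:intensity} and~\eqref{eq:sens}, its variance is at most
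\begin{equation*}
\int_{\Omega_j}\frac{\varrho^2|F_l-F_{l-1}|^2}{n_{j,l}}\lesssim\frac{s^2V_j^2R_j^{2d}\,\kappa^2R_l^2}{N_l}=s\kappa^2R^{2d}.
\end{equation*}
The process has at most $CN_l$ points on average. So the cap applies with probability at most $C/\Lambda$; this remains true when $\Lambda N_l<1$. By Chebyshev's inequality, one repetition has error $\lesssim\sqrt s\,\kappa R^d$ with probability at least $\frac34$. The median has this error except with probability $e^{-\Lambda^2/C}$.

The total error is thus $\lesssim\sqrt s\,\kappa R^d$. Since $Q\geq J^{-d}R^d/C$, the relative error is at most $\kappa/J$ for $c_2$ large.

\paragraph{Cost.} Evaluating $n_{j,l}$ uses only $\tilde S$. By Eq.~\eqref{eq:Ibound}, we can simulate the Poisson process by thinning a homogeneous one with mean size $h^{-O(1)}N_l$. That process has at most $\kappa^{-O(1)}R^{-2}$ points, except with probability $e^{-\Lambda^2/C}$. Lines~1 and~2 fit within the same time bound. Each repetition of line~4 requests at most $\Lambda N_l$ patches of level $l$, and at most as many of level $l-1$. Since $N_l\leq N_{l-1}$, the bound on the requests follows.

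\section{Proof of Theorem~\ref{thm:main}}
\paragraph{Smooth instances.} Assume first that the instance is smooth and that approximate oracles are given. Assign an independent random seed to every pair $(k,p)$, and define all patches by induction on $k$. The algorithm evaluates only some of them. There are $\eps^{-O(1)}$ pairs and active indices in total. By Propositions~\ref{prop:local} and~\ref{prop:newton}, with probability at least $1-\eps^{-O(1)}e^{-\Lambda}$ all patches are good and all the cost bounds hold.

On this event, a patch of level $k$ takes time at most $\Xi R_k^{-2}$ apart from its requests, where $\Xi=\kappa^{-O(1)}$. We claim that its total time is at most $2\Xi R_k^{-2}$. This is clear for $k=0$. If it holds up to level $k$, then a patch of level $k+1$, with $R=R_{k+1}$, takes time at most
\begin{equation*}
\frac\Xi{R^2}+\sum_{l\leq k}\Big(1+\Lambda^{O(1)}J^ds\frac{R_l^2}{R^2}\Big)\frac{2\Xi}{R_l^2}\leq\frac\Xi{R^2}\Big(1+\frac4{K^2}+\Lambda^{O(1)}J^ds\Big)\leq\frac{2\Xi}{R^2},
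\end{equation*}
for $c_2$ large. This proves the claim.

By Eq.~\eqref{eq:level}, $|S_{\bar k}-S|\leq\eps/\Lambda$ everywhere. It follows that $\int G_{\bar k}$ is within $C\eps/\Lambda$ of $\OT(\mu,\nu)$. Also $|G_l-G_{l-1}|\leq CKR_l$. By Hoeffding's inequality, each level is estimated within $C\eps/\Lambda$, except with probability $e^{-\Lambda}$. The total time for either output is $\lesssim\Xi\eps^{-2}$. By the choice of $\eta$, it is at most $\eps^{-2-\delta}$. The failure probability is at most $\eps/2$.

\paragraph{General instances.} We run the method with $2M$ in place of $M$. Normalization uses $\Lambda\eps_0^{-2}$ uniform points. With probability at least $1-\eps/2$, it gives oracles $\tilde f$ and $\tilde g$ with error at most $\eps_0/2$. We condition on these.

Choose smooth, uniformly convex sets $X^{(i)}\Subset X$ and $Y^{(i)}\Subset Y$ that eventually contain every compact subset. Mollifying and normalizing $f$ and $g$ gives smooth instances on these sets. They satisfy Assumption~\ref{ass:main} with $2M$, and their densities differ from $f$ and $g$ by a uniform error tending to $0$. For large $i$, the restrictions of $\tilde f$ and $\tilde g$ are approximate oracles for instance $i$.

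For fixed seeds, the run on $(\tilde f,\tilde g)$ makes finitely many queries. It therefore coincides with the run on instance $i$ for all large $i$. The OT costs of these instances converge to $\OT(\mu,\nu)$. Their maps converge pointwise to $S$, by stability of optimal plans and the equicontinuity in Proposition~\ref{prop:CT}. So the run on $(\tilde f,\tilde g)$ is $\eps$-accurate whenever infinitely many of the approximating runs are. By Fatou's lemma, this has probability at least $1-\eps/2$. The theorem follows.

\section{Proof of Theorem~\ref{thm:stat}}
Use the partition in Eq.~\eqref{eq:partition} with $r=n^{-1/(2m)}$. Let $v_\alpha(x)$ be the vector of monomials of degree less than $m$ in $(x-x_\alpha)/r$. Define
\begin{equation*}
A_\alpha=r^{-d}\int_X\theta_\alpha v_\alpha v_\alpha^\top\,dx,\qquad t_\alpha=r^{-d}\int_X\theta_\alpha v_\alpha\,d\mu.
\end{equation*}
The eigenvalues of $A_\alpha$ are at least $1/C$, because $X\cap B(x_\alpha,r/2)$ contains a ball of radius $r/C$. Let $\hat t_\alpha$ be the sample average. Let $\hat A_\alpha$ be the Monte Carlo estimate from $n$ uniform points in $[-M,M]^d$ and the membership oracle. On $X$, put
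\begin{equation*}
f_r=\sum_\alpha\theta_\alpha\langle v_\alpha,A_\alpha^{-1}t_\alpha\rangle,\qquad\hat f=\sum_\alpha\theta_\alpha\langle v_\alpha,\hat A_\alpha^{-1}\hat t_\alpha\rangle.
\end{equation*}
Define $\hat g$ in the same way. Preprocessing takes time $Cn$, and each evaluation then takes constant time. We run the method of Theorem~\ref{thm:main} on $\hat f$ and $\hat g$, with $\eps=n^{-1/2}$ and $2M$ in place of $M$, and clip its output to $[0,2M^2]$.

The map $f\mapsto f_r$ reproduces polynomials of degree less than $m$. By Taylor's theorem, $|D^i(f_r-f)|\leq Cr^{m-i}$ for $i\leq2$. By Bernstein's inequality, with probability at least $1-1/n$, all entries of $\hat A_\alpha-A_\alpha$ and $\hat t_\alpha-t_\alpha$ are at most
\begin{equation*}
C\sqrt{\frac{\log n}{nr^d}}\leq Cn^{-3/8},
\end{equation*}
since $m>2d$. We work on this event and its analogue for $g$. Then $\|\hat f-f\|_\infty\leq Cn^{-3/8}$ and $\|\hat f-f\|_{C^2}\leq Cr^{-2}n^{-3/8}\to0$. For large $n$, Theorem~\ref{thm:main} therefore applies to the normalized measures $\mu_n\propto\hat f$ and $\nu_n\propto\hat g$.

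We next control linear functionals. We have
\begin{equation*}
\hat A_\alpha^{-1}\hat t_\alpha-A_\alpha^{-1}t_\alpha=A_\alpha^{-1}\big((\hat t_\alpha-t_\alpha)-(\hat A_\alpha-A_\alpha)A_\alpha^{-1}t_\alpha\big)+O(n^{-3/4}).
\end{equation*}
For a fixed bounded function $u$, it follows that $\int u(\hat f-f)=Z_u+O(n^{-1/2})$. Here $Z_u$ is a sum of two averages of $n$ independent centered variables. These variables are bounded, because $\int u\theta_\alpha v_\alpha=O(r^d)$ and the $\theta_\alpha$ have bounded overlap. So $\mathbb E|Z_u|\leq Cn^{-1/2}$. The choice $u=1$ controls the normalization.

Let $u_\star=\frac12|x|^2-\varphi$ and $v_\star=\frac12|y|^2-\psi$, normalized to be bounded by $C$. Since $\frac12|x-y|^2=u_\star(x)+v_\star(y)+\mathcal D(x,y)$,
\begin{equation*}
\OT(\mu_n,\nu_n)-\OT(\mu,\nu)=\int u_\star\,d(\mu_n-\mu)+\int v_\star\,d(\nu_n-\nu)+\min_{\pi\in\Pi(\mu_n,\nu_n)}\int\mathcal D\,d\pi.
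\end{equation*}
The first two terms contribute $Cn^{-1/2}$ in expectation. By Proposition~\ref{prop:CT}, $S$ is $0.9$-H\"older and $0\leq\mathcal D\leq C|x-S(y)|^{1.9}$. Glue optimal couplings of $(\mu_n,\mu)$, $(\mu,\nu)$ and $(\nu,\nu_n)$. Since $0.9\cdot1.9>\frac32$, the last term is at most
\begin{equation*}
C\big(W_2(\mu_n,\mu)+W_2(\nu_n,\nu)\big)^{3/2}\leq Cn^{-9/16},
\end{equation*}
by Eq.~\eqref{eq:var}. The failure events have probability at most $Cn^{-1/2}$, and the output is bounded. This proves the error bound. The running time is at most $Cn^{1+\delta}$.

\section{Proof of Theorem~\ref{thm:lower}}
We use the classical construction of convex bodies by removing caps from a ball~\citep{Dud74}. Here constants depend only on $d$. Let $r=c_0n^{-2/(d+3)}$ with $c_0$ small. Choose at least $r^{1-d}/C$ unit vectors $v_i$ at mutual distances at least $8r$. The cap $\{x\in B(0,1):\langle x,v_i\rangle\geq1-r^2/2\}$ lies within distance $r$ of $v_i$, and its volume is comparable to $r^{d+1}$.

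Since $d\geq5$, there are at least $4n$ caps when $c_0$ is small. Discard those that contain a prescribed point. Group the others into $L$ pairs, with $L$ comparable to $r^{1-d}$. For $\sigma\in\{\pm1\}^L$, let $K_\sigma$ be the open unit ball with one cap removed from each pair, as selected by $\sigma$. These sets are convex, contain $B(0,\frac12)$, and have equal volume. With $\sigma$ uniform, consider the two priors
\begin{equation*}
(X,Y)=(K_\sigma,K_\sigma)\qquad\text{and}\qquad(X,Y)=(K_\sigma,K_{-\sigma}).
\end{equation*}

The prescribed points give the same answers under both priors. For each of the $2n$ samples, record which pair of caps contains it, if any. The law of this record depends neither on $\sigma$ nor on the prior. If no pair contains two samples, then under both priors the samples are conditionally independent and uniform in their recorded regions. Hence the total variation distance between the two laws of the data is at most the probability of a collision. This is at most $Cn^2Lr^{2d+2}\leq Cc_0^{d+3}\leq\frac13$.

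Under the first prior the cost is $0$. Under the second, let $u(x)=\sum(2-|x-v_i|/r)_+$, where the sum runs over the $L$ caps in $X\setminus Y$. Then
\begin{equation*}
\int u\,d(\mu-\nu)\geq Lr^{d+1}/C\geq r^2/C,\qquad\|\nabla u\|_{L^2(\br^d)}^2\leq CLr^{d-2}\leq C/r.
\end{equation*}
For densities bounded by $C$, we have $\int u\,d(\mu-\nu)\leq C\|\nabla u\|_2W_2(\mu,\nu)$~\citep{Loe06}. So $\OT(\mu,\nu)\geq r^5/C$ under the second prior. Every test between the priors errs with probability at least $\frac13$ under one of them. Hence, for some pair $(X,Y)$, the estimator has error at least $r^5/(2C)$ with probability at least $\frac13$. Since $r^5=c_0^5n^{-10/(d+3)}$, this proves the theorem.

\end{document}
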